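# Goldstein Stationarity at All Radii under Decision-Dependent Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Goldstein stationarity depends on a radius $\delta$, which is usually fixed in advance. We ask for a single point that is $(\delta,\eta/\delta)$-Goldstein stationary for every $\delta\le R$. The objective is an $L$-Lipschitz non-convex function on $\mathbb R^d$ with initial gap at most $\gamma$, observed through independent noisy values of variance at most $\sigma^2$. For $\eta\le\min\{\sigma,\gamma\}$, we find such a point with $\widetilde O(d^3\sigma^2\gamma\eta^{-3})$ expected queries, where $L$ and $R$ enter only through logarithms. The output also adapts to unknown local smoothness and weak convexity.

We prove that this rate is optimal up to logarithmic factors when $d$ and $\gamma/\eta$ are at least logarithmically large. The lower bound holds for arbitrary outputs if $LR/\eta$ is polynomially large. For outputs of value at most $f(x_0)+O(\gamma)$, it holds once $LR\gtrsim\gamma+d^8\eta$.

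## 1 Introduction

Consider the problem
$$\min_{x\in\mathbb R^d} f(x)=\mathbb E_{\xi\sim\Xi(x)}[F(x;\xi)],\tag{1}$$
in which the decision $x$ changes the unknown law $\Xi(x)$ of the data, as in pricing and performative prediction [18]. The objective may be non-smooth and non-convex. We access it through a stochastic zeroth-order oracle (SZO).

**Assumption 1.1.** A query at $x$ returns $F(x;\xi)$ for a fresh sample $\xi\sim\Xi(x)$. The answer has mean $f(x)$ and variance at most $\sigma^2$.

Hikima and Takeda [12] find an $\epsilon$-stationary point of a smooth $f$ with $O(d^2\epsilon^{-6})$ queries. Liu, Wan, Ye and Lui [17] treat $L$-Lipschitz objectives with gap $\gamma$. Their method, ZO-O2NC, builds on [7, 14] and finds a $(\delta,\epsilon)$-Goldstein stationary point with
$$O\big((d^2\sigma^2+dL^2\delta^2)(\gamma+L\delta)(\delta\epsilon)^{-3}\big)\tag{2}$$
queries. Tuning $\delta$ to known smoothness constants gives their rates for smooth objectives.

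The leading term of (2) depends only on the product $\eta=\delta\epsilon$. A given budget therefore buys any one of the guarantees $(\delta,\eta/\delta)$, and these are incomparable. A large radius can accept a point on a steep slope, while a small radius overlooks a long gentle descent. This raises our first question.

*Can one point satisfy all these guarantees at once, still at the rate $\eta^{-3}$?*

With exact gradients, one could repeat Goldstein's descent step [11, 22, 8] over a grid of radii until no radius makes progress. Noise obstructs this. At radius $\delta$, ZO-O2NC works with a smoothing of $f$ that can differ from $f$ by $L\delta\gg\eta$, so progress at one radius can undo progress at another. Running it with the smallest relevant radius $\eta/L$ and the smallest accuracy $\eta/R$ does cover every $\delta\le R$, but at the rate $\eta^{-6}$. We therefore also ask:

*What is the optimal cost of stationarity at all radii?*

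**Table 1.** SZO complexity with $L,R,\gamma,\sigma$ fixed.

| Guarantee | Result | Complexity |
|---|---|---|
| One prescribed radius | ZO-O2NC [17] | $O(d^2\eta^{-3})$ |
| All radii up to $R$ | ZO-O2NC with $\delta=\eta/L$, $\epsilon=\eta/R$ | $O(d^2\eta^{-6})$ |
| All radii up to $R$ | Theorem 3.1 | $\widetilde O(d^3\eta^{-3})$ |
| All radii up to $R$ | Theorem 5.1(a)† | $\Omega(d^3\eta^{-3}/\log^3d)$ |

† For $LR\gtrsim\gamma$, $\log(1/\eta)\lesssim d\le(\gamma/\eta)^{1/8}$, and outputs of value at most $f(x_0)+O(\gamma)$.

Our contributions are as follows.

- In Section 3, we answer the first question positively. The main step decreases $f$ itself, at any radius, with $\widetilde O(d^3(1+\sigma^2/\eta^2))$ queries.
- In Section 4, we show that the same output adapts to the local regularity of $f$.
- In Section 5, we prove the matching lower bound. In the regime of Table 1, asking for all radii costs a factor $\widetilde\Theta(d)$ more than (2).

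**Earlier ideas that we use.** Averaging gradients along a segment comes from [22], and searching for descent directions by cutting planes from [8]. Our surrogate resembles the non-oblivious potentials of submodular maximization [9]. Our Gaussian update adapts the kernel and online Newton methods for convex bandits [4, 15, 10]. For convex functions, [10] already attains the corresponding $d^3$ rate, and [16] uses adaptive Gaussian sampling for star-convex functions. We remove bias by multilevel Monte Carlo [2].

The lower bound uses hidden chains in the manner of [6, 1, 21] and a hidden channel as in [20, 5, 23]. Masking a hidden target by a hidden linear tube is an idea of Rajaraman [19] for convex bandits. The zeroth-order lower bounds of [21] concern a single radius and reusable samples. See also [24] on parameter-free Goldstein stationarity. We know of no earlier bound for all radii under Assumption 1.1, apart from the consequence of (2) noted above.

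## 2 Preliminaries

Norms are Euclidean or operator norms, $\mathbb B(x,r)$ is a closed ball, and $\|X\|_{L^q}=(\mathbb E|X|^q)^{1/q}$. The letters $c,C$ denote positive absolute constants.

**Assumption 2.1.** The function $f$ is $L$-Lipschitz and $f(x_0)-\inf f\le\gamma$.

Let $\partial f$ be the Clarke subdifferential and $\partial_\delta f(x)=\operatorname{conv}\bigcup_{y\in\mathbb B(x,\delta)}\partial f(y)$. A point $x$ is $(\delta,\epsilon)$-Goldstein stationary if $\operatorname{dist}(0,\partial_\delta f(x))\le\epsilon$.

**Definition 2.1.** A point $x$ is *$(\eta,R)$-scale-free stationary* if
$$\delta\cdot\operatorname{dist}(0,\partial_\delta f(x))\le\eta\qquad\text{for all }0<\delta\le R.$$

The condition is automatic for $\delta\le\eta/L$, so we assume $\eta\le LR$. We use four standard facts.

- **(F1)** A polynomial $S$ of degree at most three in a standard Gaussian vector satisfies $\|S\|_{L^q}\le(q-1)^{3/2}\|S\|_{L^2}$ for $q\ge2$ [3].
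- **(F2)** Let $X_t$ be martingale differences whose conditional variances sum to at most $a^2$. For $q\ge2$, the largest absolute partial sum has $L^q$ norm at most $Cq\big(a+(\sum_t\mathbb E|X_t|^q)^{1/q}\big)$ [13].
- **(F3)** Suppose an event determined by $(W,\mathcal T)$ has probability at most $e^{-a}$ under the product of the marginals. By Fano's inequality, its true probability is at most $(I(W;\mathcal T)+\log2)/a$.
- **(F4)** A Gaussian vector with covariance $(256/n)I$ in at least $n/2$ dimensions lies in a given ball of radius 4 with probability at most $e^{-n/4}$. This follows from Anderson's inequality and the lower tail of the $\chi^2$ law.

## 3 Scale-Free Descent for Non-Smooth Non-Convex Decision-Dependent Problems

Put $\tau=\eta/32$. Fix a point $x$ and a radius $\rho\ge\tau/L$.

**Definition 3.1.** The function $f$ has a *descent field* at $(x,\rho)$ if there are $v\in\mathbb B(0,1)$ and $\theta\in\{0,1\}$ such that
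$$\langle\nabla f(y),\,\rho v-\theta(y-x)\rangle\le-2\tau$$
for almost every $y\in\mathbb B(x,8\rho)$ with $|f(y)-f(x)|\le2\tau$.

The case $\theta=0$ captures a failure of Goldstein stationarity. The case $\theta=1$ says that moving towards $x+\rho v$ is uniformly useful. In either case we will find a point that is better than $x$ by $\Omega(\tau)$.

For a failure probability $\beta\in(0,1)$ and a sufficiently large $C$, set
$$\kappa=L\rho/\tau,\qquad \Lambda=\lceil C\log(2d\kappa/\beta)\rceil,\qquad n_0=\lceil1+\sigma^2/\tau^2\rceil .$$
A *test* is a median-of-means estimate of one value of $f$. With $O(\Lambda n_0)$ queries, its error is at most $\tau/100$ except with probability $e^{-\Lambda}$. Let $\hat f$ be the result of a test at $x$, and define the $\kappa$-Lipschitz function
$$h(u)=\big(f(x+\rho u)-\hat f\big)/\tau .$$

### 3.1 The Ray Surrogate and Its Zeroth-Order Estimator

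Let $p$ be $h$ clipped to $[-1,1]$, and let $\chi(u)$ be $2-\|u\|/4$ clipped to $[0,1]$. With $r_0=1/(800\kappa)$ and $\ell=\log(1/r_0)$, define
$$Q(u)=\int_{r_0}^1p(ru)\,\frac{1-r}{r}\,dr,\qquad \Psi(u)=\chi(u)Q(u)+8\ell\log_+\!\big(\|u\|/4\big).$$
Let $\operatorname{hit}(u)$ be the Lebesgue measure of $\{r\in[0,1]:h(ru)\le-0.1\}$.

The function $\Psi$ need not be convex. Nevertheless, it decreases towards the unknown vector $v$ at almost every $u$ whose ray contains few improving points.

**Lemma 3.1.** Suppose $|h(0)|\le0.01$ and $(v,\theta)$ is a descent field. For each $v'\in\mathbb B(v,1/\kappa)$ and almost every $u\in\mathbb R^d$,
$$\tfrac13-3\operatorname{hit}(u)\le\langle\nabla\Psi(u),u-v'\rangle\le200\kappa .$$

Values of $\Psi$ can be estimated with only logarithmic dependence on $\kappa$.

**Lemma 3.2.** Let $u=\mu+Az$, where $A$ is invertible and $z\sim N(0,I)$. With $O(\Lambda n_0)$ expected queries one can compute $Y^0$ such that, for a constant $\bar\Psi$ depending on $(\mu,A)$,
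$$\big|\mathbb E[Y^0\mid z]-\Psi(u)+\bar\Psi\big|\le\ell\,2^{-\Lambda/2},\qquad \big\|\mathbb E[(Y^0)^2\mid z]\big\|_{L^2}\le\Lambda^4 .$$

### 3.2 The Method and Its Convergence Analysis

We search for $v$ by exponential weights over a Gaussian density. Set
$$s=\frac1{\Lambda\sqrt d},\qquad\alpha=\frac1{d^2\Lambda^{12}},\qquad T=d^3\Lambda^{14}.$$
With $M_z=zz^\top-I$ and $a_z=\big(s(\|z\|^2-d-1)-1/s\big)z$, define
$$S(z,\omega)=\operatorname{tr}M_z+\langle a_z,\omega\rangle-\omega^\top M_z\,\omega .\tag{3}$$

**Algorithm 1: Search$(x,\rho,\beta)$**

1. Compute $\hat f$ and let $\pi_0=N(0,I)$.
2. For $t=0,\dots,T-1$, write $\pi_t=N(\mu_t,\Sigma_t)$ and do the following.
   - (a) Draw $\Lambda$ independent pairs $u\sim N(\mu_t,s^2\Sigma_t)$, $r\sim\mathrm{Unif}[0,1]$, and test each point $x+\rho ru$. If an estimate of $h(ru)$ is at most $-0.09$, return that point.
   - (b) Draw $z_t\sim N(0,I)$ and compute $Y_t^0$ at $u_t=\mu_t+s\Sigma_t^{1/2}z_t$ by Lemma 3.2. Set $Y_t=Y_t^0$ if $|Y_t^0|\le d\Lambda^7$ and $\|z_t\|^2\le d\Lambda$. Otherwise set $Y_t=0$.
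   - (c) With $\omega_t(v)=\Sigma_t^{-1/2}(v-\mu_t)$ and a normalizing constant $Z_t$, set
   $$\pi_{t+1}(v)=\pi_t(v)\exp\big(\alpha Y_tS(z_t,\omega_t(v))\big)/Z_t .$$
3. Return "none".

The exponent in (c) is quadratic in $v$, so the update is an explicit change of mean and covariance.

**Lemma 3.3.** Algorithm 1 uses $O(d^3\Lambda^{16}n_0)$ expected queries. With probability at least $1-\beta$, both of the following hold.

- (a) Any returned point $y$ satisfies $f(y)\le f(x)-\tau/20$.
- (b) If $f$ has a descent field at $(x,\rho)$, a point is returned.

Every radius now decreases the same function, so the radii can be combined.

**Algorithm 2: Scale-Free Descent**

1. Let $\mathcal R=\{2^{-j}R:\ j\ge0,\ 2^{-j}R\ge\tau/L\}$, $k_{\max}=\lfloor20\gamma/\tau\rfloor+1$ and $x=x_0$.
2. Repeat at most $k_{\max}$ times: run Search$(x,\rho,\beta/(k_{\max}|\mathcal R|))$ for each $\rho\in\mathcal R$. If some call returns a point, replace $x$ by it. Otherwise stop.
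3. Return $\hat x=x$.

**Theorem 3.1.** Under Assumptions 1.1 and 2.1, Algorithm 2 uses
$$\widetilde O\Big(d^3\Big(1+\frac{\sigma^2}{\eta^2}\Big)\Big(1+\frac\gamma\eta\Big)\Big)$$
expected queries, where $\widetilde O$ hides powers of the logarithms of $d$, $LR/\eta$, $\gamma/\eta$ and $1/\beta$. With probability at least $1-\beta$:

- (a) The point $\hat x$ is $(\eta,R)$-scale-free stationary, and $f(\hat x)\le f(x_0)$.
- (b) For every $z\in\mathbb B(\hat x,R)$ there are $y\in\mathbb B(\hat x,16\|z-\hat x\|)$ and $g\in\partial f(y)$ with $f(y)+\langle g,z-y\rangle\ge f(\hat x)-\eta$.

## 4 Extension to Smooth and Weakly Convex Problems

Algorithm 2 receives no smoothness parameter. The regularity below is needed only around its output.

**Proposition 4.1.** On the event of Theorem 3.1, the following hold for every $\delta\le R$.

- (a) If $\nabla f$ is $\nu$-Hölder with constant $L_\nu$ on a neighborhood of $\mathbb B(\hat x,\delta)$, then $\|\nabla f(\hat x)\|\le\eta/\delta+L_\nu\delta^\nu$.
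- (b) If $\nabla^2f$ is $L_H$-Lipschitz on such a neighborhood, then some $x'\in\mathbb B(\hat x,\delta)$ has $\|\nabla f(x')\|\le\eta/\delta+L_H\delta^2/2$.
- (c) If $m\ge0$ and $f+\frac m2\|\cdot\|^2$ is convex on a neighborhood of $\mathbb B(\hat x,16\delta)$, then
$$f(\hat x)\le\min_{\mathbb B(\hat x,\delta)}f+\eta+145m\delta^2 .$$
Moreover, some $x'\in\mathbb B(\hat x,\delta)$ has $\operatorname{dist}(0,\partial f(x'))\le2\eta/\delta+290m\delta$.

Suppose the best $\delta$ in each bound is at most $R$ and the stated regularity holds at that radius. Then (a) with $\nu=1$ gives an $\epsilon$-stationary point with $\widetilde O(d^3\epsilon^{-6})$ queries. Parts (b) and (c) place the output near an $\epsilon$-stationary point with $\widetilde O(d^3\epsilon^{-9/2})$ and $\widetilde O(d^3\epsilon^{-6})$ queries, respectively. When global smoothness constants are known, the bounds of [17] for the two smooth classes remain better by a factor $d$.

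## 5 Lower Bounds

**Theorem 5.1.** There are absolute constants $c,C$ with the following property. Put $N_*=d^3\sigma^2\gamma/\eta^3$, and suppose
$$\sigma\ge\eta,\qquad\gamma\ge C\eta\log d,\qquad d\ge C\max\{1,\log N_*\}.$$
Consider either of the following tasks.

- (a) For $A\ge1$ and $LR\ge C(A\gamma+d^8\eta)$, find an $(\eta,R)$-scale-free stationary point $\hat x$ with $f(\hat x)\le f(x_0)+A\gamma$.
- (b) For $LR\ge C\eta N_*^3$, find any $(\eta,R)$-scale-free stationary point.

Every randomized algorithm making at most $cN_*/\log^3d$ queries succeeds with probability at most $1/3$ on some instance satisfying Assumptions 1.1 and 2.1. Queries are unrestricted and the noise is Gaussian.

Algorithm 2 solves both tasks. By Markov's inequality, their complexity is therefore $\widetilde\Theta(d^3\sigma^2\gamma/\eta^3)$.

The hard instance is a chain of about $\gamma/(\eta\log d)$ stages. Each stage contains a circular track with a narrow neck. At a small radius, the neck forces the flow into a thin, shallow valley around a random subspace. At a large radius, the valley still has a descent direction, which leads to a hidden key. Points outside the valley circle back to the neck. Finding the key requires $\Omega(d^2)$ nats of information about the subspace, while a query supplies only $\widetilde O(\eta^2/(d\sigma^2))$.

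**Remark 5.1 (One radius is cheaper).** Fix $L,\gamma,\sigma$, let $A$ be a large absolute constant, and take $R=2CA\gamma/L$. Part (a) applies as $\eta\to0$ with $\log(1/\eta)\lesssim d\le(\gamma/\eta)^{1/8}$.

For one prescribed $\delta\le R$, run ZO-O2NC with radius $\delta'=\min\{\delta,\gamma/L\}$ and accuracy $\epsilon=\eta/(10\delta)$. By (2), this costs $O(d^2\eta^{-3})$. Its regret bound against the comparator $0$ shows that each of its $O(\gamma/(\delta'\epsilon))$ blocks raises the expected smoothed objective by $O(\delta'\epsilon)$. Hence $\mathbb Ef(\hat x)-\inf f=O(\gamma)$. By Markov's inequality, with probability at least $0.8$ its output is $(\delta,\eta/\delta)$-Goldstein stationary and meets the value condition in (a). The additional factor $d$ is thus caused by asking for all radii.

## 6 Conclusions and Future Works

A single point can be made Goldstein stationary at all radii up to $R$ with $\widetilde O(d^3\eta^{-3})$ noisy values. In the regimes of Theorem 5.1, this is optimal up to logarithms.

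We have not optimized the logarithmic factors, which are large. It also remains open whether the value condition in Theorem 5.1(a) can be removed when $LR$ is comparable to $\gamma$.

## References

1. Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
2. H. Asi, Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford. Stochastic bias-reduced gradient methods. *NeurIPS*, 2021.
3. S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.
4. S. Bubeck, Y. T. Lee, R. Eldan. Kernel-based methods for bandit convex optimization. *STOC*, 2017.
5. S. Bubeck, D. Mikulincer. How to trap a gradient flow. *COLT*, 2020.
6. Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
7. A. Cutkosky, H. Mehta, F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*, 2023.
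8. D. Davis, D. Drusvyatskiy, Y. T. Lee, S. Padmanabhan, G. Ye. A gradient sampling method with complexity guarantees for Lipschitz functions in high and low dimensions. *NeurIPS*, 2022.
9. Y. Filmus, J. Ward. Monotone submodular maximization over a matroid via non-oblivious local search. *SIAM J. Comput.*, 2014.
10. H. Fokkema, D. van der Hoeven, T. Lattimore, J. Mayo. Online Newton method for bandit convex optimisation. *COLT*, 2024.
11. A. Goldstein. Optimization of Lipschitz continuous functions. *Math. Program.*, 1977.
12. Y. Hikima, A. Takeda. Zeroth-order gradient estimators under decision-dependent noise. arXiv:2510.24929.
13. P. Hitczenko. Best constants in martingale version of Rosenthal's inequality. *Ann. Probab.*, 1990.
14. G. Kornowski, O. Shamir. An algorithm with optimal dimension-dependence for zero-order nonsmooth nonconvex stochastic optimization. *JMLR*, 2024.
15. T. Lattimore, A. György. A second-order method for stochastic bandit convex optimisation. *COLT*, 2023.
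16. J. C. H. Lee, P. Valiant. Optimizing star-convex functions. *FOCS*, 2016.
17. C. Liu, Z. Wan, H. Ye, J. C. S. Lui. Stochastic non-smooth non-convex optimization with decision-dependent distributions. arXiv:2605.06549.
18. J. Perdomo, T. Zrnic, C. Mendler-Dünner, M. Hardt. Performative prediction. *ICML*, 2020.
19. N. Rajaraman. The price of hidden curvature. Preprint, 2026.
20. S. Vavasis. Black-box complexity of local minimization. *SIAM J. Optim.*, 1993.
21. Y. Xia, X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652.
22. J. Zhang, H. Lin, S. Jegelka, S. Sra, A. Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. *ICML*, 2020.
23. H. Zhou, C. Liu, T. Suzuki. Gradient descent is optimal for nonconvex optimization when $d\ge7$. arXiv:2612.39689.
24. A parameter-free anytime algorithm for Goldstein stationarity. arXiv:2612.10233.

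## A The Proof of Section 3

### A.1 The Proof of Lemma 3.1

Since $\kappa\ge1$, we have $\|v'\|\le2$. For almost every $y\in\mathbb B(0,8)$ with $|h(y)|<1$, Definition 3.1 gives
$$\langle\nabla h(y),v'-\theta y\rangle\le-1 .$$
Also, $\nabla p=\mathbf 1_{|h|<1}\nabla h$ almost everywhere. By Fubini's theorem, for almost every $u$ these statements hold at $ru$ for almost every $r$, and
$$\nabla Q(u)=\int_{r_0}^1(1-r)\nabla p(ru)\,dr .$$

Take such a $u$ with $\|u\|\le8$ and write $P(r)=p(ru)$. Then
$$\langle\nabla p(ru),u-v'\rangle\ge(1-\theta r)P'(r)+\mathbf 1_{|P(r)|<1}.$$
Let $\nu(r)=-\frac{d}{dr}\big((1-r)(1-\theta r)\big)$, so that $1-r\le\nu\le2$ and $\int_0^1\nu=1$. Since $|P(r_0)|\le0.01+8\kappa r_0=0.02$, integration by parts gives
$$\langle\nabla Q(u),u-v'\rangle\ge-0.02+\int_{r_0}^1\big(\nu P+(1-r)\mathbf 1_{|P|<1}\big)\,dr .$$
If $P>-0.1$, including the case $P=1$, the integrand is at least $1-r-0.1\nu$. Otherwise it is at least $1-r-3$. The right side is therefore at least
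$$(1-r_0)^2/2-0.12-3\operatorname{hit}(u)\ge\tfrac13-3\operatorname{hit}(u).$$
This proves the lower bound for $\|u\|<4$, where $\Psi=Q$.

For $\|u\|>4$ we have $\nabla\Psi=\chi\nabla Q+k(u)\,u/\|u\|$, where
$$k(u)=8\ell/\|u\|-\tfrac14Q(u)\mathbf 1_{\|u\|<8}.$$
Since $|Q|\le\ell$, we have $6\ell\le k(u)\|u\|\le10\ell$. Also $\langle u,u-v'\rangle/\|u\|^2\in[1/2,3/2]$. The radial term thus contributes between $3\ell$ and $15\ell$, while the first term contributes at least $-3\operatorname{hit}(u)$.

The upper bound follows from $\|\nabla Q\|\le\kappa$ and $\ell\le7\kappa$. ∎

### A.2 The Proof of Lemma 3.2

We first estimate $p(y)$. Let $p_j$ and $p_j'$ be independent empirical means of $2^jn_0$ noisy values of $h(y)$, each clipped to $[-1,1]$. Their mean squared error is at most $2^{-j}$. With independent $I_j\sim\mathrm{Bernoulli}(2^{-j})$, set
$$\hat p(y)=p_0+\sum_{j=1}^\Lambda2^jI_j\,(p_j-p'_{j-1}),$$
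computing only the terms with $I_j=1$. The expected cost is $O(\Lambda n_0)$. The mean is $\mathbb Ep_\Lambda$, so the bias is at most $2^{-\Lambda/2}$. Each summand has variance at most 6, so $\mathbb E\hat p^2\le7\Lambda$.

Let $m=\max\{\|\mu\|,\|A\|\}$ and $\bar\Psi=8\ell\log_+(m/4)$. Draw $r\in[r_0,1]$ with density $1/(\ell r)$ and set
$$Y^0=\chi(u)\,\ell\,(1-r)\,\hat p(ru)+8\ell\log_+(\|u\|/4)-\bar\Psi .$$
The bias bound follows, and
$$\mathbb E[(Y^0)^2\mid z]\le14\ell^2\Lambda+128\ell^2\log^2(\|u\|/m).$$

We have $\|u\|/m\le1+\|z\|$. Some one-dimensional projection of $u$ has mean or standard deviation at least $m$, so its density on $[-m/2,m/2]$ is at most $C/m$. Hence $\Pr(\|u\|\le am)\le Ca$ for all $a>0$. It follows that $\|\log(\|u\|/m)\|_{L^4}\le C\log(2d)$, which gives the second bound. ∎

### A.3 The Proof of Lemma 3.3

Each round costs $O(\Lambda^2n_0)$ expected queries. All tests are accurate except with probability $(T\Lambda+1)e^{-\Lambda}\le\beta/3$. With accurate tests, $|h(0)|\le0.01$, every candidate with $h\le-0.1$ is accepted, and every accepted candidate has $h\le-0.08$. This proves (a).

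For (b), condition on an accurate $\hat f$ and fix a descent field $(v,\theta)$. Imagine that steps 2(b) and 2(c) continue for all $T$ rounds, regardless of step 2(a). Write $\mathbb E_t$ for expectation given the past, and put
$$B=d\Lambda^2,\qquad\mathcal V=\{v\pm e_i/\kappa:\ i\le d\},$$
$$U_t=\max_{v'\in\mathcal V}\|\omega_t(v')\|^2,\qquad b_t=\mathbb E_t\operatorname{hit}(u_t).$$

**The normalizer.** If $Y_t\ne0$, then $2\|M_{z_t}\|_F^2+\|a_{z_t}\|^2\le B^2$ and $\alpha|Y_t|B\le\Lambda^{-3}$. Thus $I+2\alpha Y_tM_{z_t}\succeq I/2$, and $\pi_{t+1}$ is Gaussian. Omitting subscripts, Gaussian integration gives
$$\log Z=\alpha Y\operatorname{tr}M-\tfrac12\log\det(I+2\alpha YM)+\tfrac12\alpha^2Y^2a^\top(I+2\alpha YM)^{-1}a .$$
Since $0\le r-\frac12\log(1+2r)\le2r^2$ for $|r|\le1/4$,
$$0\le\log Z_t\le\alpha^2Y_t^2B^2 .\tag{4}$$

**The drift.** Suppose $U_t\le d\Lambda$. Fix $v'\in\mathcal V$, and write $\omega=\omega_t(v')$ and $S=S(z_t,\omega)$. From (3), $\mathbb E_tS=0$ and $\|S\|_{L^2}\le2d\Lambda^{3/2}$. By (F1), $\|S\|_{L^4}\le B$ and $\|S\|_{L^\Lambda}\le2\Lambda B$.

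For the vector field $X(z)=(1+s\langle z,\omega\rangle)(z-\omega/s)$, direct expansion gives $S(z,\omega)=\langle z,X\rangle-\operatorname{div}X$. Also $s\Sigma_t^{1/2}(z_t-\omega/s)=u_t-v'$. Gaussian integration by parts therefore yields
$$\mathbb E_t[\Psi(u_t)S]=\mathbb E_t\big[(1+s\langle z_t,\omega\rangle)\,\langle\nabla\Psi(u_t),u_t-v'\rangle\big].\tag{5}$$
Since $s\|\omega\|\le\Lambda^{-1/2}$, the weight $1+s\langle z_t,\omega\rangle$ lies in $[0,2]$ outside a symmetric event of probability at most $2e^{-\Lambda/2}$. Apply Lemma 3.1, using Cauchy–Schwarz on the exceptional event. This shows that (5) is at least $\frac13-6b_t-C\kappa e^{-\Lambda/4}$.

Replacing $\Psi(u_t)$ by $Y_t$ causes three errors, each bounded by Lemma 3.2.

- The bias contributes at most $\ell2^{-\Lambda/2}B$.
- Truncating $Y_t^0$ contributes at most $\mathbb E_t[(Y_t^0)^2|S|]/(d\Lambda^7)\le1/\Lambda$.
- Truncating $z_t$ contributes at most $\Lambda^2B\Pr(\|z_t\|^2>d\Lambda)^{1/2}\le\Lambda^2Be^{-d\Lambda/8}$.

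Let $\Delta_t=\log\pi_{t+1}(v')-\log\pi_t(v')=\alpha Y_tS-\log Z_t$. By (4), $\mathbb E_t\log Z_t\le\alpha\Lambda^{-4}$ and $|\Delta_t|\le\alpha|Y_t|(|S|+B)$. Hence
$$\mathbb E_t\Delta_t\ge\alpha\big(\tfrac14-6b_t\big),\qquad\mathbb E_t\Delta_t^2\le4\alpha\Lambda^{-4},\qquad(\mathbb E_t|\Delta_t|^\Lambda)^{1/\Lambda}\le3\Lambda^{-2}.\tag{6}$$

**The density cannot keep growing.** Let $t_*$ be the first time at which $U_t>d\Lambda$, or $b_t>1/48$, or $t=T$. Apply (F2) with $q=\Lambda$ to the centered increments stopped at $t_*$. Since $\alpha T=d\Lambda^2$ and $T^{1/\Lambda}\le e$, the resulting bound is $C\sqrt d$. By Markov's inequality, except with probability $2de^{-\Lambda}\le\beta/3$,
$$\log\pi_{t_*}(v')-\log\pi_0(v')\ge\alpha t_*/8-d\Lambda/8\qquad\text{for all }v'\in\mathcal V .$$
Writing out the densities, with $U=U_{t_*}$ and $\Sigma=\Sigma_{t_*}$, gives
$$U\le\log\det\Sigma^{-1}+4+d\Lambda/4-\alpha t_*/4 .$$
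The triangle inequality for the pair $v\pm e_i/\kappa$ gives $(\Sigma^{-1})_{ii}\le\kappa^2U$. By Hadamard's inequality,
$$\log\det\Sigma^{-1}\le d\log(\kappa^2U)\le U/2+d\log(2d\kappa^2).$$
Combining these bounds, $U\le d\Lambda-\alpha t_*/2$. This excludes both $U>d\Lambda$ and $t_*=T$.

Therefore $t_*<T$ and $b_{t_*}>1/48$. In that round, some candidate has $h\le-0.1$ except with probability $(47/48)^\Lambda\le\beta/3$. ∎

### A.4 The Proof of Theorem 3.1

There are at most $k_{\max}|\mathcal R|$ calls, which gives the query bound. With probability at least $1-\beta$, all of them satisfy Lemma 3.3. Each move then lowers $f$ by at least $\tau/20$, so there are fewer than $k_{\max}$ moves. Thus $f(\hat x)\le f(x_0)$, and $f$ has no descent field at $(\hat x,\rho)$ for any $\rho\in\mathcal R$.

(a) Suppose $\delta\operatorname{dist}(0,\partial_\delta f(\hat x))>\eta$ for some $\delta\le R$. Then $\delta>\eta/L$. By separation, some unit vector $v$ satisfies $\langle g,v\rangle\le-\eta/\delta$ for all $g\in\partial_\delta f(\hat x)$. Choose $\rho\in\mathcal R\cap(\delta/16,\delta/8]$. Then $\langle g,\rho v\rangle\le-\eta/16=-2\tau$, so $(v,0)$ is a descent field. This is a contradiction.

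(b) If $\|z-\hat x\|\le\eta/L$, take $y=\hat x$. Otherwise choose $\rho\in\mathcal R$ with $\|z-\hat x\|\le\rho<2\|z-\hat x\|$. The pair $((z-\hat x)/\rho,1)$ is not a descent field. Hence some $y\in\mathbb B(\hat x,8\rho)$ has $f(y)\ge f(\hat x)-2\tau$ and $\langle\nabla f(y),z-y\rangle>-2\tau$. Adding these inequalities proves the claim. ∎

## B The Proof of Section 4

By Theorem 3.1(a), some $g\in\partial_\delta f(\hat x)$ has $\|g\|\le\eta/\delta$. In case (a) of Proposition 4.1, $\|g-\nabla f(\hat x)\|\le L_\nu\delta^\nu$.

In case (b), write $g=\sum_i\lambda_i\nabla f(y_i)$ and take $x'=\sum_i\lambda_iy_i$. The linear terms in the Taylor expansion at $x'$ cancel, so
$$\|g-\nabla f(x')\|\le\frac{L_H}2\sum_i\lambda_i\|y_i-x'\|^2\le\frac{L_H\delta^2}2 .$$

In case (c), apply Theorem 3.1(b) to $z\in\mathbb B(\hat x,\delta)$. Since $\|z-y\|\le17\delta$, weak convexity gives $f(z)\ge f(\hat x)-a$, where $a=\eta+145m\delta^2$. A minimizer $x'$ of $f+(2a/\delta)\|\cdot-\hat x\|$ over the ball then lies within $\delta/2$ of $\hat x$. Its optimality condition gives the last claim. ∎

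## C The Proof of Section 5

Notation in this appendix is independent of Appendix A. Write $[r]=\min\{1,\max\{0,r\}\}$. Let $n=\lfloor(d-4)/5\rfloor$, which exceeds a large absolute constant, and set
$$w=n^{-4},\qquad D=2\log(1+\pi/w)=\Theta(\log d).$$

### C.1 The Hard Function

The variables are a clock $t\in\mathbb R$, a wheel $q\in\mathbb R^2$, valley coordinates $z=(a,b)\in\mathbb R^{2n}$, and key registers $y_0,y_1\in\mathbb R^n$. Let $\phi\in(-\pi,\pi]$ be the angle of $q$, and put
$$\lambda=w+|\phi|,\qquad\Phi=\operatorname{sign}(\phi)\log(\lambda/w).$$
Thus $d\Phi/d\phi=1/\lambda$.

For stages $k=1,\dots,K$, independently draw a key $u_k\sim N(0,256I/n)$ and an $n\times n$ matrix $W_k$ with independent $N(0,1/n)$ entries. Call the draw *regular* if all $\|u_k\|\le20$ and all $\|W_k\|\le3$. This fails with probability at most $CKe^{-cn}$. The geometric statements below assume regularity.

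For a pair $(W,u)$, define
$$V=\frac1n\sum_{j=1}^n\big[n^3|b_j-(Wa)_j|-1\big],$$
$$E=\|a\|^2-2\langle a,u\rangle+401(\phi-1)_++802V,$$
$$G=-\Phi+D\,[\phi/w]\min\{1,E\}.$$
Since $\|a\|^2-2\langle a,u\rangle\ge-400$, we have $E\ge1$ whenever $\phi\ge2$ or $V\ge1/2$. In particular, $G$ is continuous across $\phi=\pm\pi$, where it equals $D/2$.

Let $G_k$ be this function for $(W_k,u_k)$. Put $\rho_0=0$ and $\rho_k=\|y_{k\bmod2}-u_k\|$, and let $\bar t$ be $t$ clipped to $[-1,10K+6]$. Define
$$\mathcal L_k=[2\|q\|]\,G_k-c_1\big[4-\|a-u_k\|\big](50-\rho_k)_+,$$
$$H=-C_1D\,\bar t+\sum_{k=1}^K\big[4-|t-10k|\big]\,[4-\rho_{k-1}]\,\mathcal L_k+w^{-2}\big(\|z\|-2000[2\|q\|]\lambda\big)_+ .$$
Here $c_1$ is a small absolute constant, and $C_1$ is large enough that $|\mathcal L_k|\le C_1D-1$. We call the last term of $H$ the *neck penalty*.

With $\omega_k(t)=[\min\{t-10k,\,10k+14-t\}]$, define the violation
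$$P=\operatorname{dist}(t,[0,10K+5])+\operatorname{dist}(\|q\|,[1,3])+\sum_{i=0}^1(\|y_i\|-25)_++\sum_{k=1}^K\omega_k(t)[\rho_k-1].$$

The function $P$ is 10-Lipschitz, and $H$ is $Cn^8$-Lipschitz. For the latter, note that $[2\|q\|]\,\|\nabla\phi\|\le2$ and that $a$ is bounded wherever $E<1$.

The starting point has $q=(2,0)$ and all other variables zero. There $P=0$ and $H-\inf H\le CDK$.

A point *touches* $u_k$ if one of $a,y_0,y_1$ is within distance 4 of $u_k$. Below, "decreases at rate $m$ along $v$ in a ball" refers to every segment in that ball parallel to $v$, and means at rate at least $m$.

**Lemma C.1.** Suppose $P(x)\le0.01$ and $x$ does not touch $u_K$. There are $r\le1$ and a unit vector $v$ such that, along $v$ in $\mathbb B(x,r)$, the function $P$ does not increase and $H$ decreases at rate $c_2/r$. Here $c_2\le1/200$ is a positive absolute constant.

*Proof.* Use the first of the following cases that applies.

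**Case 1: $\|z\|>2000\lambda+w$.** Move $z$ towards zero, with $r=w/10^4$. The neck penalty stays positive and decreases at rate $w^{-2}/2$. The rest of $H$ is $CDn^3$-Lipschitz in $z$, and $P$ is unchanged.

**Case 2: no $k$ has both $t\in[10k-1,10k+2]$ and $\rho_k\ge1/2$.** Increase $t$, with $r=0.1$. We have $t<10K+1$, since otherwise $\omega_K=1$ would force $x$ to touch $u_K$. If some $\omega_k$ increases in the ball, then $\rho_k\le0.6$ there. Thus $P$ does not increase, and $H$ decreases at rate 1 by the choice of $C_1$.

In the remaining cases, fix $k$ with $t\in[10k-1,10k+2]$ and $\rho_k\ge1/2$. If $k\ge2$, then $\omega_{k-1}(t)=1$. Hence $\rho_{k-1}\le1.01$ for every such $k$. On $\mathbb B(x,0.1)$, the sum in $H$ therefore equals $\mathcal L_k$.

**Case 3: $\|a-u_k\|\le2$.** Move $y_{k\bmod2}$ towards $u_k$, with $r=0.1$. Throughout the ball, $\rho_k<50$ and $\rho_k$ decreases at rate $1/2$. So $H$ decreases at rate $c_1/2$. This register enters $P$ only through $\rho_k$ and its own norm. The norm decreases wherever it is at least 25, because $\|u_k\|\le20$.

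**Case 4: $\|a-u_k\|>2$.** Let $\lambda$ denote its value at $x$, and take $r=\lambda/1000$. We specify a constant velocity of norm at most $C\lambda$. Its wheel component is
$$\dot q=\lambda\big(q^\perp+(2-\|q\|)q\big),$$
where $q^\perp$ is $q$ rotated counterclockwise by a right angle. Throughout the ball, $\dot\phi\in[\lambda/2,2\lambda]$ and $\operatorname{dist}(\|q\|,[1,3])$ does not increase. So $P$ does not increase. Away from the cut at $\phi=\pi$, the term $-\Phi$ has derivative at most $-0.49$.

*Suppose $2w\le\phi\le5/2$.* Take
$$\dot a=300\lambda\,\frac{u_k-a}{\|u_k-a\|},\qquad\dot b=W_k\dot a .$$
Then $V$ is unchanged, $[\phi/w]=1$ in the ball, and $\dot E\le-1100\lambda+802\lambda<0$. Hence $\dot G_k\le-0.49$. The neck penalty does not increase, since $\|\dot z\|\le1000\lambda\le2000\dot\phi$.

*For all other $\phi$,* take $\dot z=-4z$. At a point of the ball where the neck penalty is positive, the norm of the valley coordinates has derivative at most $-7900\lambda$. Since $2000|\dot\phi|\le4000\lambda$, the penalty does not increase. There are two possibilities for $G_k$.

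- If $\phi>5/2$ or $\phi<-2w$, then $G_k$ is continuous and $G_k+\Phi$ is constant on each side of the cut. So $\dot G_k\le-0.49$.
- If $|\phi|\le2w$, the valley coordinates have norm at most $Cw$ throughout the ball. Hence $V=0$ and $|E|,|\dot E|\le Cw$. The derivative of $[\phi/w]$ is at most 6, so $\dot G_k\le-0.49+CDw$.

In both ranges of $\phi$, the second term of $\mathcal L_k$ has derivative at most $Cc_1$. For small $c_1$, we get $\dot H\le-1/4$. Normalizing the velocity completes the proof. ∎

### C.2 The Cost of One Stage

**Lemma C.2.** Draw $(W,u)$ as above, without conditioning on regularity. An algorithm chooses points $x_i$ and numbers $\vartheta_i\in[0,1]$ adaptively. It observes $\vartheta_iG(x_i)$ plus independent $N(0,\varsigma^2)$ noise. Let
$$N_0=\lfloor c_3n^3\varsigma^2/D^2\rfloor$$
for a small absolute constant $c_3$, and suppose $N_0\le e^{n/8}$. With probability at least $1/2$, none of the first $N_0+1$ points touches $u$.

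*Proof.* Fix the algorithm's randomness. Call a query *inside* if $|b_j-(Wa)_j|\le2n^{-3}$ for at least $n/2$ indices $j$. Call an inside query *new* if its vector $a$ is at distance more than $n^{-2}$ from the span of the vectors of earlier new queries. Let $m=\lceil n/2\rceil$, and let $\mathcal E$ be the event that at least $m$ of the first $N_0$ queries are new.

**The event $\mathcal E$ is unlikely.** Let $\mathcal T$ be the transcript. Changing one row $W_{j\cdot}$ changes $G$ by at most $802D/n$. Independence of the rows and the chain rule for relative entropy give
$$I(W;\mathcal T)\le\sum_{j=1}^nI(W_{j\cdot};\mathcal T\mid\text{other rows},u)\le\frac{nN_0(802D/n)^2}{2\varsigma^2}\le Cc_3n^2 .$$

Now take $W$ independent of $\mathcal T$. Fix $m$ queries whose vectors $a$ are each at distance more than $n^{-2}$ from the span of the preceding ones. Given the images under $W$ of the preceding vectors, the coordinates of $Wa$ are independent Gaussians with standard deviation at least $n^{-5/2}$. The query is therefore inside with conditional probability at most
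$$2^n(2n^{-1/2})^{n/2}\le e^{-2n}.$$
A union bound over at most $N_0^m$ tuples bounds the probability of $\mathcal E$ under independence by $e^{-nm}$. By (F3), $\Pr(\mathcal E)\le1/8$ for small $c_3$.

**Without $\mathcal E$, the key stays hidden.** Fix $W$, and stop the experiment just before answering the $m$-th new query. Modify the answers as follows.

- For a query that is not inside, replace $\min\{1,E\}$ by 1.
- For an inside query, replace $\langle a,u\rangle$ by $\langle\Pi a,u\rangle$. Here $\Pi$ projects onto the span of the new vectors so far, including the current one if it is new.

If $\|u\|\le20$, the first change has no effect, and the second changes the mean by at most $40Dn^{-2}$. The relative entropy between the two experiments is then at most
$$N_0(40Dn^{-2})^2/(2\varsigma^2)\le C/n .$$
By Pinsker's inequality, and since $\Pr(\|u\|>20)\le e^{-cn}$, their joint laws with $u$ differ by at most $1/8$ in total variation.

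The modified experiment depends on $u$ only through at most $n/2$ adaptively chosen linear measurements. Given their exact values, the component of $u$ orthogonal to them is still an isotropic Gaussian, independent of the transcript. By (F4), the probability of a touch is at most $3(N_0+1)e^{-n/4}\le1/8$. Adding the three probabilities proves the lemma. ∎

### C.3 The Proof of Theorem 5.1(a)

Put $\Upsilon=4\eta/c_2$, $\varsigma=\sigma/\Upsilon$ and $K=\lfloor c\gamma/(\eta D)\rfloor$. Choose $c$ so that the initial gap of $\Upsilon H$ is at most $\gamma$. The hypotheses give $K\ge16$ and $1\le N_0\le e^{n/8}$. The query budget $N$ in the theorem satisfies $N+1\le KN_0/4$ if its constant is small enough. Set
$$\tilde f=\Upsilon H+100(A+1)\gamma P,\qquad f(x)=\tilde f\big(x_{\rm start}+(x-x_0)/R\big),\tag{7}$$
ignoring unused coordinates. Take $\Xi(x)=N(f(x),\sigma^2)$ and $F(x;\xi)=\xi$.

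For regular draws, $f$ has gap at most $\gamma$ and Lipschitz constant at most $C(A\gamma+d^8\eta)/R\le L$. A point with $P>0.01$ has value above $f(x_0)+A\gamma$. At a point covered by Lemma C.1, the radius $\delta=rR/2$ gives
$$\delta\operatorname{dist}(0,\partial_\delta f)\ge\Upsilon c_2/2>\eta .$$
So a successful output must touch $u_K$. Treat the output as query $N+1$, and work in the unscaled coordinates.

Suppose a query touches none of $u_k,\dots,u_K$. The definitions then show that its value has the form
$$f_{<k}(x)+\Upsilon\,\vartheta_k(x)\,G_k(x),\tag{8}$$
where $f_{<k}$ and $\vartheta_k\in[0,1]$ depend only on the draws of stages before $k$.

Define a censored oracle with a counter $k$, initially 1. If a query touches $u_k$, the counter increases by one. The oracle then answers by formula (8) for the current counter, plus noise. The game ends when the counter reaches $K+1$.

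In this game, draws with index above the counter are independent of the past. By (F4), some query touches such a key with probability at most $3(N+1)Ke^{-n/4}$. Outside this event the censored and true oracles agree, and touching $u_K$ requires completing all $K$ stages.

When stage $k$ starts, $(W_k,u_k)$ is independent of the past. By Lemma C.2, the stage lasts at least $N_0$ queries with conditional probability at least $1/2$. Let the algorithm continue arbitrarily after its budget, and count stages that never finish as long. The number of long stages then dominates a $\mathrm{Binomial}(K,1/2)$ variable. Finishing within $KN_0/4$ queries therefore has probability at most $e^{-K/8}\le e^{-2}$.

The exceptional events, including irregular draws, have total probability at most $CN_*^2e^{-cn}\le0.05$. Hence the success probability is at most $1/3$ for some regular draw. ∎

### C.4 The Proof of Theorem 5.1(b)

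It remains to hide the stationary points with $P>0.01$. We do so with a long channel in additional variables $(s,y)\in\mathbb R\times\mathbb R^n$. It only adds a non-negative term that vanishes at the starting point, so it does not increase the gap bound.

Let $J=N+3$ and $M=1000J$. Draw independent $p_2,\dots,p_J\sim N(0,256I/n)$. Regularity now also requires all $\|p_j\|\le20$. Let $p(s)$ equal zero for $s\le1$, interpolate linearly through $p(j)=p_j$, and remain constant after $J$. For regular draws, $p$ is 40-Lipschitz. With $\varrho=\|y-p(s)\|$, put
$$g_1=J+1+200|s|+\|y\|,$$
$$g_2=J-s+M\operatorname{dist}(s,[-1,J])+M(\varrho-1)_+,\qquad g=\min\{g_1,g_2\}.$$
Then $g\ge0$ and $g(0,0)=J$. Also, $g_2\ge g_1+1$ whenever $\varrho\ge2$.

**Lemma C.3.** Let $r'=1/(200M)$. Unless $s\ge J-1$ and $\varrho\le2$, the function $g$ decreases at rate $1/200$ along some unit vector in $\mathbb B((s,y),r')$.

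*Proof.* In this ball, $g_1-g_2$ differs from its value at the center by at most $1/4$, and $\varrho$ by at most $1/(4M)$. If $s\le-1/2$, increasing $s$ decreases both pieces. If $s\ge J-1$ and $\varrho>2$, only $g_1$ is active, and we decrease $s$.

Otherwise $-1/2<s<J-1$, and $g_1-g_2\ge1-M(\varrho-1)_+$. If $\varrho\le1/2$, then $g=J-s$ in the ball, and we increase $s$.

If $\varrho>1/2$, let $\nu=(y-p(s))/\varrho$. Any velocity $(\dot s,-\nu)$ with $|\dot s|\le0.01$ decreases $\varrho$ at rate $1/2$. Choose $\dot s$ as follows.

- If $\varrho\le1+1/(3M)$, only $g_2$ is active. Take $\dot s=0.01$, which gives $\dot g_2\le-0.01$.
- If $\varrho>1+1/(3M)$ and $s\ge1/2$, take $\dot s=-0.01$. Then $\dot g_1\le-1$ and $\dot g_2\le0.01-M/2$.
- If $\varrho>1+1/(3M)$ and $s<1/2$, then $p=0$ in the ball. With $\dot s=0$, both pieces decrease at rate $1/2$. ∎

Replace $\tilde f$ in (7) by
$$\tilde f=\Upsilon H+\frac{\Upsilon}{r'}\Big(\min\{200JP,\,g\}+(g-J)_+\Big).$$
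The gap is still at most $\gamma$. The Lipschitz constant of $f$ is at most $C\eta(n^8+J^2)/R\le L$.

The added term is non-decreasing in $P$, so Lemma C.1 still applies when $P\le0.01$. If $P>0.01$, then $200JP\ge J$ throughout the ball of radius $r'$. There the expression in parentheses increases with $g$ at slope at least 1, so Lemma C.3 applies. A scale-free stationary point must therefore either touch $u_K$, or have $s\ge J-1$ and $\varrho\le2$.

Extend the censored oracle by using $g_1$ in place of $g$ at query $i$ whenever $s\ge i+1$. Query $i$ is then independent of $p_{i+1},p_{i+2},\dots$. For $s\ge i+1$, the vector $p(s)$ is conditionally an isotropic Gaussian with coordinate variance at least $128/n$. By (F4) and scaling, $\Pr(s\ge i+1,\ \varrho\le2)\le e^{-n/4}$ for each query.

Outside these events, the additional censoring changes no answer. Since $J-1=N+2$, the output also cannot satisfy $s\ge J-1$ and $\varrho\le2$. Conditional on the path $p$, the censored answers still have the form (8), with a first term determined by earlier stages and the query index. The argument of Section C.3 thus bounds the probability of touching $u_K$, and the success probability is again at most $1/3$ for some regular draw. ∎
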